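# On the tracking of the chemical potential in hyperbolically relaxed viscous Cahn–Hilliard systems: an arithmetic obstruction to the convergence of optimal controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colli and Sprekels proved that weak limits of optimal controls for the viscous Cahn–Hilliard system with inertial term $\alpha\partial_{tt}\mu$ are, as $\alpha\searrow0$, optimal for the unrelaxed system. Their cost functional does not involve the chemical potential $\mu$. We show that this restriction cannot be removed. For a cost with distributed $L^2$ tracking of $\mu$, and with quadratic and $L^1$ control terms, we identify the limit problem. The optimal values converge to the unrelaxed one if and only if the initial data satisfy a compatibility condition.

We then construct an example in every smooth bounded three-dimensional domain, for the quartic and logarithmic potentials and any compact interval of viscosities $\tau>0$. It has incompatible initial data, small tracking weights and small control bounds. Its optimal controls converge weakly to the unique unrelaxed optimal control if and only if the numbers $\sqrt{1+\tau\lambda_k}$, formed with the Neumann eigenvalues, satisfy no integer relation with odd coefficient sum. Convergence thus fails exactly on a countable dense subset of the interval. If $\mu$ is tracked at the final time, convergence can fail even for zero initial data.

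## 1 Introduction

Throughout, $\Omega\subset\mathbb R^3$ is a bounded connected open set with smooth boundary, $\partial_{\mathbf n}$ is the outward normal derivative, $T>0$, $Q:=\Omega\times(0,T)$ and $\Sigma:=\partial\Omega\times(0,T)$. For $\alpha\in[0,1]$ we consider the following problem.

**(CP$_\alpha$)** Minimize $\Phi(\mu,\varphi)+\iint_Q j(u)$, where

$$\Phi(\mu,\varphi):=\frac{b_0}2\iint_Q|\mu-\mu_Q|^2+\frac{b_1}2\iint_Q|\varphi-\varphi_Q|^2+\frac{b_2}2\int_\Omega|\varphi(T)-\varphi_\Omega|^2,\qquad j(v):=\frac{b_3}2v^2+\kappa|v|,\tag{1.1}$$

subject to the state system

$$\alpha\partial_{tt}\mu+\partial_t\varphi-\Delta\mu=0\quad\text{in }Q,\tag{1.2}$$

$$\tau\partial_t\varphi-\Delta\varphi+f'(\varphi)=\mu+w\quad\text{in }Q,\tag{1.3}$$

$$\gamma\partial_tw+w=u\quad\text{in }Q,\tag{1.4}$$

$$\partial_{\mathbf n}\mu=\partial_{\mathbf n}\varphi=0\quad\text{on }\Sigma,\tag{1.5}$$

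$$\mu(0)=\mu_0,\quad\partial_t\mu(0)=\nu_0,\quad\varphi(0)=\varphi_0,\quad w(0)=w_0\quad\text{in }\Omega,\tag{1.6}$$

and to the constraint

$$u\in\mathcal U_{\rm ad}:=\{u\in L^\infty(Q):\ \underline u\le u\le\overline u\text{ a.e. in }Q\}.$$

For $\alpha=0$, the two initial conditions for $\mu$ are omitted.

Here $\varphi$ is the order parameter of a phase separation process, $\mu$ is the chemical potential, $\tau$ is the viscosity, and $w$ is the forcing produced by the control $u$. The main examples for $f$ are

$$f_{\rm reg}(r)=\tfrac14(r^2-1)^2,\qquad f_{\log}(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)-c_1r^2\quad(|r|\le1,\ c_1>1).$$

Colli and Sprekels introduced the relaxed system in [6] and studied (CP$_\alpha$) with $b_0=0$ in [7]. The unrelaxed problem with $b_0=0$ is treated in [8]. By [7, Thm. 5.1], the states converge as $\alpha\searrow0$, but for $\mu$ only weak star convergence is obtained. By [7, Thm. 5.2], weak star limits of optimal controls are optimal for (CP$_0$). Colli, Rocca and Sprekels [5] have since proved such results for a tumor growth model, and have approximated every optimal control of the limit problem by means of adapted costs. Their cost does not contain $\mu$ either. Tracking of the chemical potential does occur for other systems of Cahn–Hilliard type, for instance in [4].

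We determine what becomes of this theory when $b_0>0$. Let $0=\lambda_0<\lambda_1<\dots$ be the distinct Neumann eigenvalues of $-\Delta$. Under the assumptions of [7] on the state system, we show that $\mu$ carries oscillations with frequencies $\sqrt{(1+\tau\lambda_k)/(\tau\alpha)}$, whose amplitudes obey equations in which the control appears (Theorem 3.2). These amplitudes enter the limit control problem (Theorem 4.1). Its value equals that of (CP$_0$) if and only if

$$\mu_0-\tau\Delta\mu_0=-\Delta\varphi_0+f'(\varphi_0)-w_0 .\tag{1.7}$$

If (1.7) holds, the conclusion of [7, Thm. 5.2] remains true.

Without (1.7), one might still hope that optimal controls differ from those of (CP$_0$) only by oscillations with weak limit zero. Our main result, Theorem 5.4, shows that this can depend on the set

$$\mathcal E:=\Big\{\tau>0:\ \sum_km_k\sqrt{1+\tau\lambda_k}=0\ \text{ for a finitely supported integer sequence with }\sum_km_k\text{ odd}\Big\},\tag{1.8}$$

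which is countable and dense. For any $\Omega$, $T$, $\gamma$, for $f\in\{f_{\rm reg},f_{\log}\}$, and for any interval $[\tau_1,\tau_2]\subset(0,\infty)$, we construct data independent of $\tau$ such that for all $\tau\in[\tau_1,\tau_2]$:

- $u=0$ is the only optimal, and the only locally optimal, control of (CP$_0$);
- if $\tau\notin\mathcal E$, the optimal controls of (CP$_\alpha$) converge weakly star to $0$;
- if $\tau\in\mathcal E$, all their weak star limit points are different from $0$.

In this example, $b_0,b_1,b_2$ are small compared with $b_3$. The ratio $\kappa/b_3$ and the symmetric control bounds are small compared with $b_0/b_3$. With one-sided bounds, convergence fails for every $\tau\in[\tau_1,\tau_2]$. Theorem 5.6 shows that (1.7) does not help when $\mu(T)$ is tracked.

Several ingredients are classical. We remove the fast waves by the filtering method of Schochet [14], and describe the controls by two-scale convergence [12, 1] in its almost periodic form [3]. For ordinary differential equations, averaged control systems are studied in [2], and setting a small parameter to zero is known to give wrong optimal values in general (see, e.g., [11]). Averaging for bounded control of finitely many nonresonant oscillators appears in [9]. The rectification of a signal without half-period antisymmetry is known in physics as harmonic mixing (cf. [10]). To our knowledge, the limit problem and the criterion (1.8) are new.

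The main difficulty in the example is that the nonlinear optimality condition creates infinitely many harmonics, which may resonate with eigenmodes of an arbitrary domain. We choose $\mu_0$ so that, at one point, it dominates this feedback in every mode.

Section 2 collects the assumptions and the known results that we use. Section 3 describes the oscillations, Section 4 identifies the limit problem, and Section 5 contains the examples.

We set $H:=L^2(\Omega)$, with inner product $(\cdot,\cdot)$, and $V:=H^1(\Omega)$, $W:=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\}$. Recall that $W\subset C^0(\overline\Omega)$. These spaces are complexified when necessary, while controls are always real. The orthogonal projection onto the eigenspace of $\lambda_k$ is $P_k$. With Neumann boundary conditions, we put

$$R:=(I-\tau\Delta)^{-1},\qquad\Lambda:=(\tau^{-1}I-\Delta)^{1/2},\qquad\omega_k:=(\tau^{-1}+\lambda_k)^{1/2}.$$

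Then $\|\Lambda\cdot\|_H$ is an equivalent norm on $V$. The letters $C,c$ denote positive constants, independent of $\alpha$ and $k$, that may change from line to line.

## 2 General assumptions and properties of the state system

We assume the following throughout.

**(A1)** $\tau>0$ and $\gamma>0$ are constants.

**(A2)** $f=f_1+f_2$. The function $f_1:\mathbb R\to[0,+\infty]$ is convex and lower semicontinuous, $f_1(0)=0$, and $D(\partial f_1)=(r_-,r_+)$ with $-\infty\le r_-<0<r_+\le+\infty$. The derivative $f_2'$ is Lipschitz continuous on $\mathbb R$. Both functions are $C^3$ on $(r_-,r_+)$, and $f_1'(r)\to\pm\infty$ as $r\to r_\pm$.

**(A3)** $\mu_0,\varphi_0\in W$, $\nu_0\in V$, $w_0\in L^\infty(\Omega)$, and $r_-<\varphi_0<r_+$ on $\overline\Omega$.

**(A4)** $b_0,b_3>0$ and $b_1,b_2,\kappa\ge0$. Moreover, $\mu_Q,\varphi_Q\in L^2(Q)$, $\varphi_\Omega\in V$, and $\underline u\le\overline u$ belong to $L^\infty(Q)$.

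The next result is taken from [7, Thms. 2.1 and 5.1]; for $\alpha=0$ see also [8, Thm. 2.2].

**Theorem 2.1.** *For $\alpha\in[0,1]$ and $u\in\mathcal U_{\rm ad}$, the state system has a unique strong solution $\mathcal S^\alpha(u)=(\mu,\varphi,w)$, and $\mu\in L^\infty(0,T;W)$. If $\alpha>0$, then also $\mu\in W^{2,\infty}(0,T;H)\cap W^{1,\infty}(0,T;V)$. Uniformly in $\alpha$ and $u$,*

$$\alpha^{1/2}\|\partial_t\mu\|_{L^\infty(0,T;H)}+\|\mu\|_{L^\infty(0,T;V)}+\|\varphi\|_{W^{1,\infty}(0,T;H)\cap L^\infty(0,T;W)}+\|w\|_{W^{1,\infty}(0,T;H)}\le C,\tag{2.1}$$

*where the first term is absent for $\alpha=0$. If $\alpha_n\searrow0$ and $u_n\in\mathcal U_{\rm ad}$ converges weakly star in $L^\infty(Q)$ to $u$, then $(\mu_n,\varphi_n,w_n):=\mathcal S^{\alpha_n}(u_n)$ and $(\mu,\varphi,w):=\mathcal S^0(u)$ satisfy*

$$\mu_n\to\mu\text{ weakly star in }L^\infty(0,T;V),\quad\varphi_n\to\varphi\text{ in }C^0(\overline Q),\quad w_n\to w\text{ weakly star in }L^\infty(Q).\tag{2.2}$$

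The limit system displayed in [7, Thm. 5.1] also lists the condition $\mu(0)=\mu_0$. As in [5, 8], it has to be omitted; we will see that it is equivalent to (1.7).

We write $J_\alpha(u)$ for the cost of $u$ in (CP$_\alpha$). For $\alpha>0$ a minimizer exists. Indeed, the direct method in [7, Thm. 4.1] gives weak convergence of the chemical potentials, and the new term in (1.1) is weakly lower semicontinuous.

**Remark 2.2.** For $\alpha=0$ the function $h:=\mu+w-f_2'(\varphi)$ is bounded. Choose $r^*\in(\max\varphi_0,r_+)$ with $f_1'(r^*)\ge\|h\|_{L^\infty(Q)}$ and test (1.3) by $(\varphi-r^*)^+$, as in [8]. This gives $\varphi\le r^*$, and a lower bound $r_*>r_-$ follows in the same way. In the situation of (2.2), the $\varphi_n$ therefore take values in a fixed compact subset of $(r_-,r_+)$ for large $n$. Hence

$$f'(\varphi_n)\to f'(\varphi)\quad\text{and}\quad f''(\varphi_n)\to f''(\varphi)\quad\text{in }C^0(\overline Q).\tag{2.3}$$

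Next, define

$$M(\varphi,w):=R\big(-\Delta\varphi+f'(\varphi)-w\big)=\tau^{-1}(I-R)\varphi+R\big(f'(\varphi)-w\big).\tag{2.4}$$

With $M=M(\varphi,w)$, equations (1.3) and (1.2) become

$$\partial_t\varphi=\tau^{-1}(\mu-M)+\Delta M,\qquad\alpha\partial_{tt}\mu+\Lambda^2(\mu-M)=0.\tag{2.5}$$

In particular, $\mu=M(\varphi,w)\in C^0([0,T];H)$ if $\alpha=0$. We put

$$d:=\mu_0-M(\varphi_0,w_0),$$

so that (1.7) means $d=0$.

## 3 Oscillations of the chemical potential

### 3.1 Two-scale limits of controls

Let $\mathbb T\subset\mathbb C$ be the unit circle and $\vartheta(s):=(e^{i\omega_ks})_{k\ge0}$. The closure $\mathbb G$ of $\vartheta(\mathbb R)$ in $\mathbb T^{\mathbb N_0}$ is a compact metrizable abelian group, which depends on $\tau$. We denote its elements by $\theta=(\theta_k)$, its unit by $\mathbf 1$, and the mean with respect to its Haar probability measure by $\langle\cdot\rangle$. Nonempty open subsets of $\mathbb G$ have positive measure.

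A character $\prod_k\theta_k^{m_k}$ equals $1$ on $\mathbb G$ if $\sum_km_k\omega_k=0$, and has mean zero otherwise. In particular, the functions $\theta_k$ are orthonormal and have mean zero. Moreover,

$$\lim_{\varepsilon\searrow0}\iint_QF(x,t,\vartheta(t/\varepsilon))=\iint_Q\langle F\rangle\quad\text{for all }F\in L^1(Q;C^0(\mathbb G)).\tag{3.1}$$

For the product of an integrable function on $Q$ and a character, this is the Riemann–Lebesgue lemma. Such products span a dense subspace by the Stone–Weierstrass theorem.

Given $\alpha_n\searrow0$, put $\varepsilon_n:=\alpha_n^{1/2}$ and $F^{[n]}(x,t):=F(x,t,\vartheta(t/\varepsilon_n))$. Let

$$\mathcal V_{\rm ad}:=\{U\in L^2(Q\times\mathbb G):\ \underline u(x,t)\le U(x,t,\theta)\le\overline u(x,t)\text{ a.e.}\}.$$

For $u_n\in\mathcal U_{\rm ad}$ we write $u_n\rightsquigarrow U$ if

$$\iint_Qu_nF^{[n]}\to\iint_Q\langle UF\rangle\quad\text{for all }F\in L^2(Q;C^0(\mathbb G)).$$

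This implies that $u_n\to\langle U\rangle$ weakly star in $L^\infty(Q)$. We include the proof of the following standard facts.

**Lemma 3.1.** *Let $\alpha_n\searrow0$.*

*(i) Every sequence in $\mathcal U_{\rm ad}$ has a subsequence along which $u_n\rightsquigarrow U\in\mathcal V_{\rm ad}$ and $\liminf\iint_Qj(u_n)\ge\iint_Q\langle j(U)\rangle$.*

*(ii) For every $U\in\mathcal V_{\rm ad}$ there are $u_n\in\mathcal U_{\rm ad}$ with $u_n\rightsquigarrow U$ and $\iint_Qj(u_n)\to\iint_Q\langle j(U)\rangle$.*

*Proof.* (i) The functionals $F\mapsto\iint_Qu_nF^{[n]}$ are uniformly bounded on the separable space $L^2(Q;C^0(\mathbb G))$, so a subsequence converges weakly star. By (3.1), applied to $|F|^2$, the limit is bounded by $C\|F\|_{L^2(Q\times\mathbb G)}$. It is therefore represented by some $U\in L^2(Q\times\mathbb G)$. Testing with $F\ge0$ gives $U\in\mathcal V_{\rm ad}$.

The convex conjugate of $j$ is $j^*(y)=((|y|-\kappa)^+)^2/(2b_3)$. From $j(u_n)\ge u_nF^{[n]}-j^*(F^{[n]})$ and (3.1), we get

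$$\liminf\iint_Qj(u_n)\ge\iint_Q\langle UF-j^*(F)\rangle .$$

Now let $F$ tend to $b_3U+\kappa\operatorname{sign}U$ in $L^2(Q\times\mathbb G)$.

(ii) If $U\in\mathcal V_{\rm ad}\cap L^2(Q;C^0(\mathbb G))$, take $u_n=U^{[n]}$ and use (3.1). Such functions are $L^2$-dense in $\mathcal V_{\rm ad}$, as one sees by approximating and then truncating at $\underline u$ and $\overline u$. Since $\rightsquigarrow$ need only be tested on a countable dense set of functions $F$, a diagonal argument gives the general case. ∎

### 3.2 The amplitude equations

Let $U\in\mathcal V_{\rm ad}$ and $(\mu,\varphi,w):=\mathcal S^0(\langle U\rangle)$. We define $a_k$, with values in the finite-dimensional complex space $P_kH$, as the solution to the linear problem

$$(1+\tau\lambda_k)\,\partial_ta_k+\frac1{2\tau}P_k\big((\lambda_k+f''(\varphi))a_k\big)=\frac1\gamma P_k\langle\theta_kU\rangle,\qquad a_k(0)=P_kd.\tag{3.2}$$

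After division by $1+\tau\lambda_k$, the coefficients are bounded uniformly in $k$. Gronwall's lemma and Bessel's inequality thus give

$$\sum_k\|a_k\|^2_{C^0([0,T];H)}\le C\big(\|d\|_H^2+\|U\|^2_{L^2(Q\times\mathbb G)}\big),\tag{3.3}$$

where $C$ depends only on $T$, $\gamma$, and upper bounds for $1/\tau$ and $|f''(\varphi)|$. We call $a:=\sum_ka_k\in C^0([0,T];H)$ the *amplitude* of $U$.

**Theorem 3.2.** *Assume (A1)–(A4). Let $\alpha_n\searrow0$, $u_n\rightsquigarrow U$ and $(\mu_n,\varphi_n,w_n)=\mathcal S^{\alpha_n}(u_n)$. Then, with $\mu$ and $a$ as above,*

$$\mu_n-\mu-\operatorname{Re}\sum_ke^{-i\omega_kt/\varepsilon_n}a_k\to0\quad\text{in }C^0([0,T];H),\tag{3.4}$$

*and for every real $g\in L^2(Q)$,*

$$\iint_Q|\mu_n-g|^2\to\iint_Q|\mu-g|^2+\frac12\iint_Q|a|^2 .\tag{3.5}$$

*Proof.* We only consider large $n$, so that Remark 2.2 applies.

**Compactness.** By (2.1), (2.3) and (2.4), the functions $M_n:=M(\varphi_n,w_n)$ are bounded in

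$$X:=L^\infty(0,T;V)\cap W^{1,\infty}(0,T;H).$$

This space is compactly embedded in $C^0([0,T];H)$ by the Arzelà–Ascoli theorem. Hence (2.2) gives $M_n\to M(\varphi,w)=\mu$ in $C^0([0,T];H)$. Set

$$z_n:=\mu_n-M_n+i\varepsilon_n\Lambda^{-1}\partial_t\mu_n,\qquad y_n:=e^{it\Lambda/\varepsilon_n}z_n .$$

The second equation in (2.5) yields $\partial_tz_n+i\varepsilon_n^{-1}\Lambda z_n=-\partial_tM_n$. Therefore,

$$\partial_ty_n=-e^{it\Lambda/\varepsilon_n}\partial_tM_n,\qquad y_n(0)=d+i\varepsilon_n\Lambda^{-1}\nu_0 .\tag{3.6}$$

The group $e^{is\Lambda}$ preserves $\|\cdot\|_H$ and $\|\Lambda\cdot\|_H$. By (2.1) and (3.6), $y_n$ is bounded in $X$. Along a subsequence, $y_n\to y$ in $C^0([0,T];H)$, with $y(0)=d$.

**Identification of the limit.** From (3.6), (2.4) and (1.4),

$$(1+\tau\lambda_k)\,\partial_tP_ky_n=-e^{i\omega_kt/\varepsilon_n}P_k\Big((\lambda_k+f''(\varphi_n))\,\partial_t\varphi_n-\frac{u_n-w_n}\gamma\Big).\tag{3.7}$$

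Since $\mu_n-M_n=\operatorname{Re}z_n$, the first equation in (2.5) gives, for every $l$,

$$P_l\partial_t\varphi_n=\frac1{2\tau}\Big(e^{-i\omega_lt/\varepsilon_n}P_ly_n+e^{i\omega_lt/\varepsilon_n}P_l\overline{y_n}\Big)-\lambda_lP_lM_n .$$

Multiply this by $e^{i\omega_kt/\varepsilon_n}$. The sequences $y_n$ and $M_n$ converge strongly, and the $\omega_l$ are positive and distinct. Hence all terms tend weakly to zero, except the first one when $l=k$. As $\partial_t\varphi_n$ is bounded in $L^2(Q)$, it follows that

$$e^{i\omega_kt/\varepsilon_n}\partial_t\varphi_n\to\frac1{2\tau}P_ky\quad\text{weakly in }L^2(Q).$$

By the definition of $\rightsquigarrow$, we have $e^{i\omega_kt/\varepsilon_n}u_n\to\langle\theta_kU\rangle$ weakly. Integration by parts in time and (2.1) show that $e^{i\omega_kt/\varepsilon_n}w_n\to0$ weakly. Using (2.3), we pass to the limit in (3.7) and find that $P_ky$ solves (3.2). Thus $y=a$, and the whole sequence converges. Since $\mu_n=M_n+\operatorname{Re}(e^{-it\Lambda/\varepsilon_n}y_n)$, this proves (3.4).

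**Conclusion of the proof.** By orthogonality of the eigenspaces,

$$\iint_Q\Big|\operatorname{Re}\sum_ke^{-i\omega_kt/\varepsilon_n}a_k\Big|^2=\frac12\iint_Q|a|^2+\frac12\sum_k\operatorname{Re}\iint_Qe^{-2i\omega_kt/\varepsilon_n}a_k^2 .$$

The last sum tends to zero by the Riemann–Lebesgue lemma, (3.3) and dominated convergence. Together with (3.4) and the weak convergence of $\mu_n$ to $\mu$, this gives (3.5). ∎

**Remark 3.3.** By (3.5) and (3.2), $\mu_n\to\mu$ strongly in $L^2(Q)$ if and only if $d=0$ and $P_k\langle\theta_kU\rangle=0$ for all $k$. The controls $u_n=\delta\cos(t/\sqrt{\tau\alpha_n})$, with $\delta>0$, have $U=\delta\operatorname{Re}\theta_0$ and $\langle\theta_0U\rangle=\delta/2$. So the weak convergence of $\mu_n$ in [7, Thm. 5.1] cannot be improved to strong convergence in $L^2(Q)$, even under (1.7).

## 4 The limit control problem

For $U\in\mathcal V_{\rm ad}$, with $(\mu,\varphi,w)=\mathcal S^0(\langle U\rangle)$ and amplitude $a$, define

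$$\mathcal J(U):=\Phi(\mu,\varphi)+\frac{b_0}4\iint_Q|a|^2+\iint_Q\langle j(U)\rangle .\tag{4.1}$$

**Theorem 4.1.** *Assume (A1)–(A4).*

*(i) $\mathcal J$ attains its minimum on $\mathcal V_{\rm ad}$, and $\min J_\alpha\to\min\mathcal J$ as $\alpha\searrow0$. If $\alpha_n\searrow0$ and $u_n$ is optimal for (CP$_{\alpha_n}$), then a subsequence satisfies $u_n\rightsquigarrow U$ for a minimizer $U$ of $\mathcal J$.*

*(ii) If (1.7) fails, then $\min\mathcal J>\inf J_0$.*

*(iii) If (1.7) holds, then $\min\mathcal J=\min J_0$. If, in addition, the $u_n$ in (i) converge weakly star to $u$, then $u$ is optimal for (CP$_0$) and $u_n\to u$ strongly in $L^2(Q)$.*

*Proof.* Choose a subsequence and $U$ as in Lemma 3.1(i). For $Z\in\mathcal V_{\rm ad}$, take $v_n\rightsquigarrow Z$ as in Lemma 3.1(ii). By (2.2) and (3.5),

$$\mathcal J(U)\le\liminf J_{\alpha_n}(u_n)\le\limsup J_{\alpha_n}(u_n)\le\lim J_{\alpha_n}(v_n)=\mathcal J(Z).$$

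Thus $U$ is a minimizer, and the choice $Z=U$ shows that the values converge along the subsequence. Since the original sequence was arbitrary, (i) follows.

With $u=\langle U\rangle$, we have $\langle U^2\rangle=u^2+\langle|U-u|^2\rangle$ and $\langle|U|\rangle\ge|u|$. Hence

$$\mathcal J(U)\ge J_0(u)+\frac{b_0}4\iint_Q|a|^2+\frac{b_3}2\|U-u\|^2_{L^2(Q\times\mathbb G)} .\tag{4.2}$$

If $d\ne0$, the integral of $|a|^2$ is positive, because $a$ is continuous and $a(0)=d$. This proves (ii).

If $d=0$, every $v\in\mathcal U_{\rm ad}$, regarded as independent of $\theta$, has amplitude zero. Thus $\mathcal J(U)\le\mathcal J(v)=J_0(v)$. By (4.2), $u$ minimizes $J_0$, $a=0$ and $U=u$. The convergence of the values and (3.5) now give $\iint_Qj(u_n)\to\iint_Qj(u)$. Both parts of this functional are weakly lower semicontinuous, so each of them converges. Hence $\|u_n\|_{L^2(Q)}\to\|u\|_{L^2(Q)}$, and the convergence is strong. The argument applies to every subsequence, which proves (iii). ∎

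## 5 Failure of the convergence of optimal controls

From now on we fix $0<\tau_1<\tau_2$ and assume:

**(A5)** $\tau\in[\tau_1,\tau_2]$, $f\in\{f_{\rm reg},f_{\log}\}$, and $\nu_0=\varphi_0=w_0=0$.

In this section, $C$ and $c$ depend only on $\Omega,T,\gamma,f,\tau_1,\tau_2$. For both potentials,

$$f'(0)=0,\qquad f''(0)<0,\qquad|f''(r)-f''(0)|\le Cr^2\quad\text{for }|r|\le\tfrac12 .\tag{5.1}$$

In particular, $\mathcal S^0(0)=(0,0,0)$.

### 5.1 Auxiliary results

**Lemma 5.1.** *The set $\mathcal E$ is countable and dense in $(0,\infty)$. The point $-\mathbf 1=(-1,-1,\dots)$ belongs to $\mathbb G$ if and only if $\tau\notin\mathcal E$.*

*Proof.* Let $(m_k)\neq0$ be a finitely supported integer sequence, with last nonzero entry $m_K$, and consider the function $\tau\mapsto\sum_km_k\sqrt{1+\tau\lambda_k}$. If $K=0$, it is a nonzero constant. If $K\ge1$, it is analytic on $(-1/\lambda_K,\infty)$, and its derivative is unbounded at the left endpoint. Its zeros are therefore isolated. Hence $\mathcal E$ is countable.

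If $m>m'\ge1$ are integers of opposite parity, then $\tau=((m/m')^2-1)/\lambda_1$ satisfies $m-m'\sqrt{1+\tau\lambda_1}=0$, and so belongs to $\mathcal E$. These values are dense.

A closed subgroup of a compact abelian group is the intersection of the kernels of the characters that are trivial on it [13, Sect. 2.1]. Hence $-\mathbf 1\in\mathbb G$ if and only if $(-1)^{\sum m_k}=1$ whenever $\sum_km_k\omega_k=0$. It remains to note that $\sqrt\tau\,\omega_k=\sqrt{1+\tau\lambda_k}$. ∎

The next estimate controls the harmonics created by truncation, whatever the relations among the frequencies.

**Lemma 5.2.** *Let $g=\sum_lg_l\operatorname{Re}\theta_l$ with real coefficients and $B:=(\sum_l\omega_l^4g_l^2)^{1/2}<\infty$. Then*

$$|\langle\theta_k\,(g-L)^+\rangle|\le2B\,\omega_k^{-2}\quad\text{for all }k\ge0\text{ and }L\in\mathbb R .$$

*Proof.* By approximation in $L^2(\mathbb G)$, we may assume that the sum is finite, and replace $(\cdot-L)^+$ by a smooth convex function $h$ with $0\le h'\le1$. Let $DF(\theta):=\frac d{ds}F(\theta\vartheta(s))|_{s=0}$. By invariance of the Haar measure, $\langle DF\rangle=0$ for smooth functions $F$ of finitely many coordinates. Now

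$$D^2h(g)=h''(g)(Dg)^2+h'(g)D^2g\ge-|D^2g| .$$

The $L^1$ norm of a function with mean zero is twice that of its negative part. Thus $\langle|D^2h(g)|\rangle\le2\langle|D^2g|\rangle\le2B$. Two integrations by parts give $\omega_k^2\langle\theta_kh(g)\rangle=-\langle\theta_kD^2h(g)\rangle$, and the claim follows. ∎

**Lemma 5.3.** *Assume (A5). There is $\delta_0\in(0,1]$, independent of $\tau$, with the following property. If $\|u_i\|_{L^\infty(Q)}\le\delta_0$ and $(\mu_i,\varphi_i,w_i)=\mathcal S^0(u_i)$ for $i=1,2$, then $|\varphi_i|\le\frac12$ and*

$$\|\varphi_1-\varphi_2\|_{C^0([0,T];H)\cap L^2(0,T;W)}+\|\mu_1-\mu_2\|_{L^2(Q)}\le C\|u_1-u_2\|_{L^2(Q)} .\tag{5.2}$$

*Proof.* Inserting $\mu=M(\varphi,w)$ in (1.3), we obtain

$$\tau\partial_t\varphi-\Delta\varphi=(I-R)\big(\tau^{-1}\varphi-f'(\varphi)+w\big).\tag{5.3}$$

Both $R$ and the Neumann heat semigroup are contractions on $L^\infty(\Omega)$, and $|w|\le\delta_0$ by (1.4). As long as $|\varphi|\le\frac12$, Duhamel's formula therefore gives

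$$\|\varphi(t)\|_{L^\infty(\Omega)}\le C\int_0^t\big(\|\varphi(s)\|_{L^\infty(\Omega)}+\delta_0\big)\,ds,$$

and Gronwall's lemma gives $|\varphi|\le C\delta_0$. If $C\delta_0<\frac12$, this bound extends to $\overline Q$ by continuity.

Now take the difference of the equations (5.3) and test it by $(I-\Delta)(\varphi_1-\varphi_2)$. Since $f'$ is Lipschitz continuous on $[-\frac12,\frac12]$ and $\|w_1-w_2\|_{L^2(Q)}\le\|u_1-u_2\|_{L^2(Q)}$, Young's inequality and Gronwall's lemma yield the estimate for $\varphi_1-\varphi_2$. The one for $\mu_1-\mu_2$ follows from (2.4). ∎

### 5.2 Distributed tracking

Let $O\subset\Omega$ be a nonempty open set, in which the controls will act. The choice $O=\Omega$ is allowed. Eigenfunctions are analytic in $\Omega$, so their zero sets are null sets. We can therefore fix $x_0\in O$ such that evaluation at $x_0$ is a nonzero functional on every eigenspace. Normalizing its Riesz representative, we obtain real $e_k\in P_kH$ with

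$$\|e_k\|_H=1,\qquad e_k(x_0)>0,\qquad v(x_0)=e_k(x_0)\,(v,e_k)\quad\text{for all }v\in P_kH.\tag{5.4}$$

In particular, $e_0=|\Omega|^{-1/2}$. We choose

$$\mu_0:=-\sum_k(1+\lambda_k)^{-2}e_k,\qquad\mu_Q=\varphi_Q=0,\qquad\varphi_\Omega=0 .\tag{5.5}$$

By Weyl's law, $\lambda_k\ge ck^{2/3}$. Hence $\sum_k(1+\lambda_k)^{-2}<\infty$, which shows that $\mu_0\in W$. These data do not depend on $\tau$, and $d=\mu_0$.

For $\delta>0$ let $\overline u=\delta\chi_O$, where $\chi_O$ is the characteristic function of $O$. We consider *symmetric bounds*, $\underline u=-\overline u$, and *one-sided bounds*, $\underline u=0$.

**Theorem 5.4.** *Assume (A5) and (5.5). There is $\eta>0$, depending only on $\Omega,T,\gamma,f,\tau_1,\tau_2$, such that the following holds for all $\tau\in[\tau_1,\tau_2]$ whenever $b_0,b_3,\delta>0$ and $b_1,b_2,\kappa\ge0$ satisfy*

$$b_0+b_1+b_2\le\eta\,b_3,\qquad\kappa+b_3\delta\le\eta\,b_0 .\tag{5.6}$$

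*For each $\alpha\in(0,1]$, let $u^\alpha$ be any optimal control of (CP$_\alpha$).*

*(i) For both types of bounds, $u=0$ is the unique optimal control of (CP$_0$). It is also the only locally optimal control in the sense of $L^\infty(Q)$.*

*(ii) For symmetric bounds and $\tau\notin\mathcal E$, we have $u^\alpha\to0$ weakly star in $L^\infty(Q)$ as $\alpha\searrow0$.*

*(iii) For symmetric bounds and $\tau\in\mathcal E$, no sequence $u^{\alpha_n}$ with $\alpha_n\searrow0$ converges weakly star to $0$. For one-sided bounds, the same is true for every $\tau\in[\tau_1,\tau_2]$.*

*Proof.* We decrease $\eta$ finitely many times. By (5.6), $\delta\le\eta^2$, so we may assume that $\delta\le\delta_0$. Norms without a subscript are those of $L^2(Q)$ or $L^2(Q\times\mathbb G)$.

**First step: the unrelaxed problem.** Let $0\ne u\in\mathcal U_{\rm ad}$ and $s\in[0,1)$. Then $su\in\mathcal U_{\rm ad}$. Since the targets vanish, (5.2) gives

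$$J_0(u)-J_0(su)\ge\Big(\frac{b_3}2(1-s^2)-C(b_0+b_1+b_2)(1-s)\Big)\|u\|^2 ,$$

which is positive for small $\eta$. This proves (i).

**Second step: a convex comparison functional.** Put

$$\sigma_k:=\frac{\lambda_k+f''(0)}{2\tau(1+\tau\lambda_k)},\qquad\beta_k:=\frac1{\gamma(1+\tau\lambda_k)} .$$

Then $|\sigma_k|\le C$, and both $\beta_k$ and $\omega_k^{-2}$ lie between $c(1+\lambda_k)^{-1}$ and $C(1+\lambda_k)^{-1}$. For $U\in\mathcal V_{\rm ad}$, the solution to (3.2) with $f''(\varphi)$ replaced by $f''(0)$ is

$$\hat a_k(t)=-e^{-\sigma_kt}(1+\lambda_k)^{-2}e_k+\beta_k\int_0^te^{-\sigma_k(t-s)}P_k\langle\theta_kU\rangle(s)\,ds .\tag{5.7}$$

It also satisfies (3.3), and the right-hand side of (3.3) is now at most $C$. With $\hat a=\sum_k\hat a_k$, define

$$\widehat{\mathcal J}(U):=\frac{b_0}4\iint_Q|\hat a|^2+\iint_Q\langle j(U)\rangle .$$

This functional is strictly convex, because $\hat a$ is affine in $U$.

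Let $u=\langle U\rangle$ and $(\mu,\varphi,w)=\mathcal S^0(u)$. By (5.1) and (5.2),

$$\int_0^T\|f''(\varphi)-f''(0)\|_{L^\infty(\Omega)}\,dt\le C\|\varphi\|^2_{L^2(0,T;W)}\le C\|u\|^2 .$$

Subtracting the equations for $a_k$ and $\hat a_k$, we infer that

$$\|a_k-\hat a_k\|_{C^0([0,T];H)}\le C\|u\|^2\,\|a_k\|_{C^0([0,T];H)} .$$

Hence $\|a-\hat a\|\le C\|u\|^2$ by (3.3). Also, $\Phi(\mu,\varphi)\le C(b_0+b_1+b_2)\|u\|^2$ by (5.2). For small $\eta$ we thus have

$$|\mathcal J(U)-\widehat{\mathcal J}(U)|\le\frac{b_3}4\|\langle U\rangle\|^2\quad\text{for all }U\in\mathcal V_{\rm ad}.\tag{5.8}$$

**Third step: proof of (ii).** By Theorem 4.1(i), it suffices to show that every minimizer $U$ of $\mathcal J$ has mean $u=\langle U\rangle=0$. By Lemma 5.1, $-\mathbf 1\in\mathbb G$, so $\theta\mapsto-\theta$ is a measure-preserving map of $\mathbb G$. Let

$$U^{\rm o}(\theta):=\tfrac12\big(U(\theta)-U(-\theta)\big).$$

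Then $U^{\rm o}\in\mathcal V_{\rm ad}$, $\langle U^{\rm o}\rangle=0$, $\langle|U^{\rm o}|\rangle\le\langle|U|\rangle$, and $\langle\theta_kU^{\rm o}\rangle=\langle\theta_kU\rangle$ for every $k$. The even part $U-U^{\rm o}$ is orthogonal to $U^{\rm o}$ and has mean $u$, so $\|U^{\rm o}\|^2\le\|U\|^2-\|u\|^2$. Using (5.8) twice, we obtain

$$\mathcal J(U^{\rm o})=\widehat{\mathcal J}(U^{\rm o})\le\widehat{\mathcal J}(U)-\frac{b_3}2\|u\|^2\le\mathcal J(U)-\frac{b_3}4\|u\|^2 .$$

Therefore $u=0$.

**Fourth step: an optimality condition.** To prove (iii), we suppose, in view of Theorem 4.1(i), that some minimizer $U$ of $\mathcal J$ has $\langle U\rangle=0$. We will derive a contradiction.

For $Z\in\mathcal V_{\rm ad}$ and $s\in(0,1)$, (5.8) and convexity give

$$\widehat{\mathcal J}(U)=\mathcal J(U)\le\mathcal J\big((1-s)U+sZ\big)\le(1-s)\widehat{\mathcal J}(U)+s\widehat{\mathcal J}(Z)+\frac{b_3}4s^2\|\langle Z\rangle\|^2 .$$

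Subtracting $(1-s)\widehat{\mathcal J}(U)$, dividing by $s$ and letting $s\searrow0$, we see that $U$ is the unique minimizer of $\widehat{\mathcal J}$.

The inversion $\theta\mapsto\overline\theta$ preserves $\mathbb G$ and its measure. Replacing $U(\theta)$ by $U(\overline\theta)$ conjugates each $\hat a_k$ and leaves $\widehat{\mathcal J}$ unchanged. By uniqueness, all $\hat a_k$ are real. Define

$$p_k(t):=-\frac{b_0\beta_k}2\int_t^Te^{-\sigma_k(s-t)}\hat a_k(s)\,ds,\qquad p(x,t,\theta):=\sum_kp_k(x,t)\operatorname{Re}\theta_k .\tag{5.9}$$

By (3.3),

$$\sum_k(1+\lambda_k)^2\|p_k\|^2_{C^0([0,T];H)}\le Cb_0^2 .\tag{5.10}$$

Since $p_k(t)\in P_kH$, the series for $p$ converges in $W$, uniformly in $(t,\theta)$. Thus $p\in C^0(\overline Q\times\mathbb G)$ and $\langle p\rangle=0$.

By (5.7) and Fubini's theorem, the derivative of $\frac{b_0}4\iint_Q|\hat a|^2$ at $U$ in a direction $Z$ is $-\iint_Q\langle pZ\rangle$. As $j$ is convex, $U$ therefore minimizes $\iint_Q\langle j(Z)-pZ\rangle$ over $Z\in\mathcal V_{\rm ad}$. This problem is solved pointwise. With

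$$N(y):=\operatorname{sign}(y)\,\min\{\delta,\ b_3^{-1}(|y|-\kappa)^+\},$$

we find that, almost everywhere,

$$U=\chi_O\,N(p)\ \text{ for symmetric bounds},\qquad U=\chi_O\,N(p)^+\ \text{ for one-sided bounds}.\tag{5.11}$$

**Fifth step: all $p_k$ are positive at $x_0$.** We have

$$b_3N(y)^+=(y-\kappa)^+-(y-\kappa-b_3\delta)^+,\qquad N(y)=N(y)^+-N(-y)^+ .$$

Applying Lemma 5.2 to $\pm p(x,t,\cdot)$, we obtain in both cases of (5.11)

$$|\langle\theta_kU\rangle(x,t)|\le\frac8{b_3\omega_k^2}\Big(\sum_l\omega_l^4\,p_l(x,t)^2\Big)^{1/2}\quad\text{a.e. in }Q .$$

By (5.10) and (5.6), it follows that $\|\langle\theta_kU\rangle(t)\|_H\le C\eta(1+\lambda_k)^{-1}$ for a.e. $t$. Inserting this in (5.7), we get

$$-(\hat a_k(t),e_k)\ge(c-C\eta)(1+\lambda_k)^{-2}\ge\frac c2(1+\lambda_k)^{-2}$$

for all $k$ and $t$, provided that $\eta$ is small. Now (5.4) and (5.9) show that

$$p_k(x_0,t)>0\quad\text{for all }k\ge0\text{ and }t\in[0,T),\tag{5.12}$$

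and that $p_0(x_0,0)\ge cb_0$. After a last reduction of $\eta$, (5.6) yields

$$p(x_0,0,\mathbf 1)\ge p_0(x_0,0)>\kappa+b_3\delta .\tag{5.13}$$

**Conclusion of the proof.** By (5.11), (5.13) and continuity, $U=\delta$ on a set of positive measure. For one-sided bounds, this contradicts $U\ge0$ and $\langle U\rangle=0$.

Now let the bounds be symmetric and $\tau\in\mathcal E$. Put $L:=\kappa$ if $\kappa>0$, and $L:=b_3\delta$ if $\kappa=0$. The function

$$S(t):=p(x_0,t,\mathbf 1)=\sum_kp_k(x_0,t)$$

is continuous, with $S(0)>L>0=S(T)$. Let $t_0\in(0,T)$ be the first time at which $S=L$. By Lemma 5.1, $-\mathbf 1\notin\mathbb G$, so every $\theta\in\mathbb G$ has a coordinate with $\operatorname{Re}\theta_k>-1$. Hence (5.12) gives

$$p(x_0,t_0,\theta)>-S(t_0)=-L\quad\text{for all }\theta\in\mathbb G .$$

Choose $t_1\in(0,t_0)$ close to $t_0$. Since $\mathbb G$ is compact and $p$ is continuous, all $(x,t)$ in a neighborhood of $(x_0,t_1)$ in $O\times(0,T)$ satisfy

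$$\min_{\theta\in\mathbb G}p(x,t,\theta)>-L\qquad\text{and}\qquad p(x,t,\mathbf 1)>L .$$

For such $(x,t)$, the set $\{\theta:p(x,t,\theta)>L\}$ is open and nonempty, and so has positive measure.

If $\kappa>0$, then $N(p)\ge0$ on $\mathbb G$, with strict inequality on this set. Hence $\langle N(p)\rangle>0$. If $\kappa=0$, then $N(p)\le p/b_3$ on $\mathbb G$, again with strict inequality on this set. Hence $\langle N(p)\rangle<\langle p\rangle/b_3=0$. In either case, (5.11) shows that $\langle U\rangle\ne0$ a.e. in a nonempty open subset of $Q$. This contradiction proves (iii). ∎

**Remark 5.5.** 1. The dichotomy is visible in the order parameter. Let the bounds be symmetric, and let $\Omega\setminus O$ have positive measure. If $u\in\mathcal U_{\rm ad}$ and $\mathcal S^0(u)$ has $\varphi=0$, then $w=-\mu$ is constant in space and vanishes outside $O$, so $u=0$. By (2.2), the optimal order parameters $\varphi^\alpha$ therefore tend uniformly to $0$ if $\tau\notin\mathcal E$, whereas $\liminf_{\alpha\searrow0}\|\varphi^\alpha\|_{C^0(\overline Q)}>0$ if $\tau\in\mathcal E$.

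2. The convergence in (ii) is not strong along any sequence. The fourth and fifth steps apply to every minimizer of $\mathcal J$ with mean zero and show that it is nonzero. Hence $\liminf_{\alpha\searrow0}\|u^\alpha\|_{L^1(Q)}>0$ for all $\tau\in[\tau_1,\tau_2]$.

### 5.3 Tracking at the final time

By Theorem 4.1(iii), the preceding example must violate (1.7). For terminal tracking, even zero initial data do not restore convergence. For $b_3,b_4>0$, consider

$$\widetilde J_\alpha(u):=\frac{b_4}2\int_\Omega|\mu(T)-1|^2+\frac{b_3}2\iint_Q|u|^2,\qquad(\mu,\varphi,w)=\mathcal S^\alpha(u),\qquad0\le u\le\delta .$$

For $\alpha>0$, minimizers exist by the direct method, as in Section 2.

**Theorem 5.6.** *Assume (A5), $\mu_0=0$ and $0<\delta\le\delta_0$. There is $\eta'>0$ such that, if $b_4\le\eta'b_3$, the following holds for every $\tau\in[\tau_1,\tau_2]$. The control $u=0$ is the unique minimizer of $\widetilde J_0$, but*

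$$\limsup_{\alpha\searrow0}\,\min\widetilde J_\alpha<\widetilde J_0(0),\tag{5.14}$$

*and no sequence of minimizers of $\widetilde J_{\alpha_n}$ with $\alpha_n\searrow0$ converges weakly star to $0$.*

*Proof.* For $\alpha=0$ we have $\int_\Omega\varphi(T)=0$ and $w\ge0$. Since $R$ preserves integrals, (2.4), (5.1) and (5.2) give

$$\int_\Omega\mu(T)=\int_\Omega\big(f'(\varphi)-f''(0)\varphi-w\big)(T)\le C\|u\|^2_{L^2(Q)} .$$

Thus $\widetilde J_0(u)-\widetilde J_0(0)\ge(\frac{b_3}2-Cb_4)\|u\|_{L^2(Q)}^2$, which proves the first claim.

Since $\sigma_0=f''(0)/(2\tau)<0$, we can fix $\varrho\in(0,1)$ such that

$$A:=\frac1\gamma\int_0^T\big(\varrho\,e^{-\sigma_0t}-e^{-t/\gamma}\big)\,dt>0 .$$

The Poisson kernel $\Psi(z):=(1-\varrho^2)/|z-\varrho|^2$ is positive and has mean $1$ on $\mathbb T$, while $z\Psi(z)$ has mean $\varrho$. Given $\alpha_n\searrow0$, pass to a subsequence with $e^{i\omega_0T/\varepsilon_n}\to\xi\in\mathbb T$. For $0<s\le\delta/\max\Psi$, the controls

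$$v_n(t):=s\,\Psi\big(\overline\xi e^{i\omega_0t/\varepsilon_n}\big)$$

are admissible, and $v_n\rightsquigarrow U:=s\Psi(\overline\xi\theta_0)$. As $\theta_0$ is uniformly distributed on $\mathbb T$, we have $\langle U\rangle=s$ and $\langle\theta_0U\rangle=s\varrho\xi$.

The limit state is $\varphi=0$, $\mu=-w$, $w(t)=s(1-e^{-t/\gamma})$. Since $U$ does not depend on $x$, (3.2) gives

$$a_k=0\ \text{ for }k\ge1,\qquad a_0(T)=\frac{s\varrho\xi}\gamma\int_0^Te^{-\sigma_0t}\,dt .$$

By (3.4), the chemical potentials belonging to $v_n$ converge at time $T$ to the constant $sA$ in $H$. Hence

$$\lim_{n\to\infty}\widetilde J_{\alpha_n}(v_n)=\widetilde J_0(0)-b_4|\Omega|As+\frac{s^2}2\Big(b_4|\Omega|A^2+b_3|Q|\,\langle\Psi(\theta_0)^2\rangle\Big).$$

The right-hand side does not depend on the sequence, and it is less than $\widetilde J_0(0)$ for small $s$. This proves (5.14).

Finally, suppose that minimizers $u_n$ converge weakly star to $0$. They are nonnegative and bounded, so they converge to $0$ in $L^2(Q)$, and $u_n\rightsquigarrow0$. Then (3.4) gives $\mu_n(T)\to0$ in $H$. Thus $\widetilde J_{\alpha_n}(u_n)\to\widetilde J_0(0)$, contrary to (5.14). ∎
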